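\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title{A Necessary and Sufficient Condition for\\ Distribution-Preserving Estimation in Regular Models}
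\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator preserves the assumed distribution if its residuals have the joint law of the true errors. This paper determines when such an estimator exists, allowing it to use simulated samples in any way. For normal regression with known variance and an arbitrary closed set $\Theta$ of mean vectors, we prove that exact preservation is possible for infinitely many numbers of replicates if and only if $a-b+c\in\Theta$ whenever $a,b,c\in\Theta$. For an arbitrary closed parameter set in an identifiable regular family of continuous distributions, locally uniform asymptotic preservation is possible if and only if this parallelogram condition holds to first order at small scales. That local condition is necessary for preserving the limit law of the central ranked quotients, and sufficient for preserving the whole residual array in total variation. We also obtain a dichotomy for replicated regression with unknown scale, a closed connected set of means, and any known error density with finite information for location and scale. Affine models admit exact preservation. In every other model the worst-case total variation error stays away from zero as the number of replicates grows. No smoothness of the parameter set is assumed. The proofs turn preservation into a covering property of Voronoi cells.
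\end{abstract}

\noindent{\bf keywords:} closed subgroups, indirect inference, ranked quotients, residuals, Voronoi cells.

\section{Introduction}
A distributional assumption is usually checked on residuals, and residuals depend on the estimator. Standard estimators distort them. Least squares residuals lie in a proper subspace, and after maximum likelihood estimation the residual empirical process no longer tends to a Brownian bridge \citep{D73}. Even under a correct model, therefore, the fitted residuals do not have the assumed law.

\citet{Z25} propose to make preservation of that law the purpose of estimation. Their stated goal, in a semiparametric regression, is a residual vector distributed approximately like the error vector. Their necessary and sufficient estimation (NSE) pursues this goal by matching ordered residuals to simulated order statistics through ranked quotients. Their limit theorems concern samples from fixed laws, and so a prior question is left open. For which models can \emph{any} estimator preserve the assumed distribution?

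Several sufficient conditions are known. Exact preservation is possible in transformation models, by the random substitution of \citet{D61} or by a draw from the structural distribution of \citet{F68}. In smooth unconstrained models, the half-sample device restores the Brownian bridge \citep{S78}, and a posterior draw restores the chi-squared limit of Pearson's statistic \citep{J04}. Residuals at a posterior draw are exactly uniform after averaging over the prior \citep{J07,CM25}, which does not give a guarantee at each parameter value. Other methods accept the distortion and then transform the statistic \citep{K81} or recalibrate it by conditional sampling \citep{BJ22}. The latter approach now covers sparse and low-rank models \citep{B25}.

The closest converse results each concern one procedure. \citet{L58} showed that a one-parameter fiducial distribution is a posterior only in a transformed location family. \citet{L03} showed that matching a simulated sample to a sufficient statistic need not give an exact conditional sample. \citet{CT85} showed how curvature distorts least squares residuals. We know of no published characterization that covers all estimators.

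This paper gives one. The deciding property is whether the model contains the fourth vertex of a parallelogram whenever it contains the other three. In normal regression with known variance, a closed set of means admits exact preservation for infinitely many numbers of replicates precisely when it has this property (Theorem \ref{thm:exact}). In an identifiable regular family, a closed parameter set admits locally uniform asymptotic preservation precisely when it has the property to first order (Theorem \ref{thm:limit}). With an unknown scale and regular errors, a closed connected regression model admits uniform asymptotic preservation only if it is affine (Theorem \ref{thm:scale}). Our estimators adapt the structural and posterior draws cited above. The main contribution is necessity.

The argument conditions on the residual. A residual whose law is free of the parameter carries no information about it. Hence, whatever value the residual takes, the data must still favor the true parameter. As the noise decreases, this forces every translate of every Voronoi cell of the model to meet the model. A second moment identity shows that the model is a union of flat pieces, and the covering property then arranges those pieces into a group.

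Section \ref{sec:theory} defines preservation and states the two characterizations. Section \ref{sec:inference} describes the estimators and treats an unknown scale. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses what remains open. The proofs are in the Appendix.

\section{Theory of Distribution Preservation}\label{sec:theory}
\subsection{Motivations}
We start from the replicated regression of \citet[Section 2.1]{Z25}, written as
\begin{equation}\label{eq:reg}
Y_{ij}=f(x_i)+\eps_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n.
\end{equation}
Here $N$ is fixed, all $n$ replicates are observed, and $f$ ranges over a class that may be parametric or not. Only $\theta=(f(x_1),\dots,f(x_N))$ affects the data, so the class is described by a nonempty set $\Theta\subset\R^N$. When the errors are independent $\cN(0,1)$, we call \eqref{eq:reg} the \emph{normal model}. Write $\bar Y\in\R^N$ for the average over replicates.

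More generally, let the $Y_{ij}$ be independent with continuous distribution functions $F_i(\cdot,\theta)$, where $\theta\in\Theta\subset\R^d$. The case $N=1$ is an ordinary random sample. At the true parameter, $U_{ij}=F_i(Y_{ij},\theta)$ is an array of independent uniform variables.

\begin{definition}
An \emph{estimator} $\widehat\theta$ is a $\Theta$-valued measurable function of the data and of independent simulated variables. Its residuals are $\widehat U_{ij}=F_i(Y_{ij},\widehat\theta)$, and its \emph{defect} at $\theta$ is
\[
\Delta_n(\widehat\theta,\theta)=\sup_A\big|\PP_\theta(\widehat U\in A)-\PP(U\in A)\big|,
\]
where $A$ ranges over the Borel subsets of $[0,1]^{Nn}$. The estimator is \emph{exact} if its defect is zero at every $\theta\in\Theta$.
\end{definition}

The defect is the largest error in the level of a residual test that treats $\widehat\theta$ as the true value. It is the same on the uniform, exponential and normal scales. The requirement $\widehat\theta\in\Theta$ says that the residuals come from a member of the assumed model.

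\subsection{Basic Properties}
In a linear model there is only one way to preserve normality.

\begin{prop}\label{prop:unique}
In the normal model, let $\Theta$ be an affine subspace, $\Pi$ the orthogonal projection onto its direction, and $\check\theta$ the least squares estimator. An estimator is exact if and only if its conditional law given the data is almost surely $\cN(\check\theta,\Pi/n)$.
\end{prop}

Thus one subtracts a simulated error array from the data and applies least squares. This doubles the variance, as in indirect inference with one simulated sample \citep{G93}. The next result shows that exactness restricts the model severely, even without replication.

\begin{prop}\label{prop:single}
In the normal model, let $\Theta$ be closed, and suppose an exact estimator exists for some $n\ge1$. Then $\dist(x,\Theta)$ is bounded as $x$ ranges over the affine hull of $\Theta$. If in addition $\Theta$ is convex, semialgebraic, or a cone, then it is an affine subspace.
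\end{prop}

A cone here is any set closed under multiplication by positive numbers. It need not be convex.

\subsection{Exact Preservation}
Affine subspaces are not the only exact models, since lattices also qualify. The following condition covers both.

\begin{condition}\label{cond:par}
For all $a,b,c\in\Theta$, the point $a-b+c$ belongs to $\Theta$.
\end{condition}

\begin{theorem}\label{thm:exact}
In the normal model, let $\Theta\subset\R^N$ be any nonempty closed set. The following are equivalent.
\begin{enumerate}
\item[(i)] An exact estimator exists for infinitely many $n$.
\item[(ii)] An exact estimator exists for every $n$.
\item[(iii)] Condition \ref{cond:par} holds.
\end{enumerate}
\end{theorem}

Condition \ref{cond:par} says that $\Theta$ is a translate of a closed additive subgroup. Such a subgroup is the sum of a linear subspace and a discrete subgroup. A connected closed model therefore satisfies the condition if and only if it is affine.

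\begin{remark}
An exact estimator remains exact on the closure of $\Theta$, by continuity of the normal law in its mean. For a set that is not closed, the necessity statements apply to its closure.
\end{remark}

\subsection{Limit Behavior of the Residuals}
We now allow a general family and ask only that the defect tend to zero. The family is regular in the usual sense, while the parameter set inside it may be any closed set.

\begin{condition}\label{cond:reg}
The distribution functions $F_i(\cdot,\theta)$ are defined for $\theta$ in an open set $\Omega\subset\R^d$ and have Lebesgue densities $p_i(\cdot,\theta)$.
\begin{enumerate}
\item[(a)] Each map $\theta\mapsto p_i(\cdot,\theta)^{1/2}$ is continuously differentiable in $L^2(\R)$, and the Fisher information $I_\theta$ of one replicate is nonsingular.
\item[(b)] If $t_k,\theta\in\Omega$ and $F_i(\cdot,t_k)\to F_i(\cdot,\theta)$ uniformly for every $i$, then $t_k\to\theta$.
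\end{enumerate}
\end{condition}

\begin{condition}\label{cond:local}
Whenever $a_k,b_k,c_k\in\Theta$ converge to the same point of $\Theta$,
\[
\dist(a_k-b_k+c_k,\Theta)=o\big(|a_k-b_k|+|c_k-b_k|\big).
\]
\end{condition}

One might hope to escape such a condition by preserving only the ranked quotients of \citet{Z25}. Let $X_{ij}$ be fresh unit exponential variables, independent of the data and of the estimator, and put $\widehat E_{ij}=-\log(1-\widehat U_{ij})$. Order each sample over $j$, and define
\[
Q_{n,i}(p)=\sqrt n\left(\frac{\widehat E_{i,(\lceil np\rceil)}}{X_{i,(\lceil np\rceil)}}-1\right),\qquad 0<p<1,\quad i=1,\dots,N.
\]
When the true parameter replaces $\widehat\theta$, the finite-dimensional laws of $Q_n$ have a Gaussian limit that does not depend on the model. We call it the \emph{null limit}.

\begin{theorem}\label{thm:limit}
Assume Condition \ref{cond:reg}, and let $\Theta$ be any nonempty relatively closed subset of $\Omega$. The following are equivalent.
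\begin{enumerate}
\item[(i)] There are estimators with $\sup_{\theta\in C}\Delta_n(\widehat\theta_n,\theta)\to0$ for every compact $C\subset\Theta$.
\item[(ii)] There are estimators for which $Q_n$ has the null limit under every sequence of true values $\theta_n$ that converges in $\Theta$.
\item[(iii)] Condition \ref{cond:local} holds.
\end{enumerate}
\end{theorem}

Statement (ii) involves finitely many central order statistics at a time. Statement (i) covers extremes, spacings and every other residual statistic at once. The two can be achieved in exactly the same models, and the answer does not depend on the regular family.

For cones, the theorem gives a positive lower bound at every sample size.

\begin{corollary}\label{cor:cone}
In the normal model, let $\Theta$ be a closed cone. Then $\inf_{\widehat\theta}\sup_{\theta\in\Theta}\Delta_n(\widehat\theta,\theta)$ is the same for all $n\ge1$. It is zero if $\Theta$ is a linear subspace and positive otherwise.
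\end{corollary}

\section{The Inference}\label{sec:inference}
Under Condition \ref{cond:par}, let $\pi$ be the translate to $\Theta$ of Haar measure on the underlying subgroup. An exact estimator for the normal model is one draw from the law proportional to
\begin{equation}\label{eq:haar}
\exp(-n|\bar Y-t|^2/2)\,\pi(dt).
\end{equation}

Under Condition \ref{cond:local} the set $\Theta$ need not have a dimension or a natural volume, so we construct a measure at the scale of the data. Take Lebesgue measure on $\{x:\dist(x,\Theta)<n^{-1/2}\}$ and map it by a Borel nearest-point map to the closure of $\Theta$. Let $\pi_n$ be the restriction of the image to $\Theta$. Let $\bar\theta_n\in\Theta$ minimize, to within $n^{-1/2}$, the largest of the $N$ Kolmogorov distances between the empirical and model distribution functions. The estimator in Theorem \ref{thm:limit}(i) is one draw from the law proportional to
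\begin{equation}\label{eq:draw}
1\{\sqrt n\,|t-\bar\theta_n|\le M_n\}\prod_{i,j}p_i(Y_{ij},t)\,\pi_n(dt).
\end{equation}
Here $M_n\to\infty$ slowly, at a rate that depends only on the family and is specified in the proof. If \eqref{eq:draw} cannot be normalized, use $\bar\theta_n$.

In practice the error scale in \eqref{eq:reg} is unknown, and one would like a guarantee that holds whatever its value. Consider
\begin{equation}\label{eq:scale}
Y_{ij}=\mu_i+\tau\eps_{ij},\qquad \theta=(\mu,\tau)\in\Theta=\cM\times(0,\infty),
\end{equation}
and let $\Delta_n^*=\inf_{\widehat\theta}\sup_{\theta\in\Theta}\Delta_n(\widehat\theta,\theta)$.

\begin{theorem}\label{thm:scale}
In \eqref{eq:scale}, let $\cM\subset\R^N$ be nonempty, closed and connected. Let the errors be independent with a known absolutely continuous density $p$ such that $\int(1+y^2)\,p'(y)^2/p(y)\,dy<\infty$.
\begin{enumerate}
\item[(i)] If $\cM$ is an affine subspace, an exact estimator exists for every $n\ge2$.
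\item[(ii)] Otherwise $\liminf_{n\to\infty}\Delta_n^*>0$.
\end{enumerate}
\end{theorem}

Part (i) is the construction of \citet{F68}. Part (ii) shows that, among these models, no estimator extends its reach, even approximately.

\section{Examples}\label{sec:examples}
\begin{exm}[Inequality constraints]
In a regular family, a one-sided bound on a parameter violates Condition \ref{cond:local} at its boundary: take $a_k=c_k$ on the boundary and let $b_k$ approach it perpendicularly.

In the normal model the loss is easy to bound. Suppose that $|e|=1$, that $b$ and $b+e/\sqrt n$ lie in $\Theta$, and that $\ip{e}{t-b}\ge0$ on $\Theta$. Put $Z=\sqrt n\ip{e}{\bar Y-b}$. The residual event $A=\{\sqrt n\ip{e}{\bar Y-\widehat\theta}>1/2\}$ is contained in $\{Z>1/2\}$ and has nominal probability $1-\Phi(1/2)$. If the defect at $b$ is at most $1-\Phi(3/2)$, then $\PP_b(A)\ge\PP_b(1/2<Z<3/2)$. The Neyman--Pearson lemma then gives $\PP_{b+e/\sqrt n}(A)\ge2\Phi(1/2)-1$, which exceeds the nominal value by more than $0.074$. Since $1-\Phi(3/2)>0.066$, every estimator has worst-case defect above $0.066$. This covers isotonic regression for all $N\ge2$ and $n\ge1$, with $b=0$ and $e$ increasing with zero sum.
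\end{exm}

\begin{exm}[Sparse, low-rank and nonlinear models]
Corollary \ref{cor:cone} applies to vectors with at most $s$ nonzero entries, $0<s<N$, and to matrices under a nontrivial rank bound. It also applies to the closure of the model $f(x)=\beta e^{\gamma x}$, $\beta,\gamma\in\R$, at two or more distinct design points. In each case no estimator preserves normality, and replication does not reduce the worst-case defect.
\end{exm}

\begin{exm}[Smooth constraints]
A closed $C^1$ submanifold without boundary satisfies Condition \ref{cond:local}, because a chart $\phi$ satisfies $\phi(x)-\phi(y)+\phi(z)=\phi(x-y+z)+o(|x-y|+|z-y|)$. If the means lie on a parabola, for instance, normality can be preserved asymptotically at a fixed noise level. By Theorems \ref{thm:exact} and \ref{thm:scale}, it cannot be preserved exactly for large $n$, nor uniformly over an unknown noise level.
\end{exm}

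\section{Discussion}\label{sec:discussion}
Whether the goal of \citet{Z25} can be reached is decided by the geometry of the parameter set. In a regular family, Condition \ref{cond:local} allows one simulated draw to calibrate all residual statistics together. When the condition fails, no criterion and no amount of simulation can give even the central ranked quotients their null limit locally uniformly. For sparse and low-rank hypotheses, recalibration of the kind developed by \citet{B25} therefore cannot be replaced by a better choice of estimator.

Three questions remain open. First, Theorem \ref{thm:exact} uses infinitely many sample sizes. At a single sample size we have only Proposition \ref{prop:single}, and we do not know whether Condition \ref{cond:par} is necessary for every closed set. Second, Condition \ref{cond:reg} excludes nonregular families, such as extreme value laws with shape at most $-1/2$. Third, our residuals keep the label of their design point. For $N>1$, preserving only the pooled order statistics is a weaker requirement, and we have not classified it.

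\begin{thebibliography}{99}
\bibitem[Barber and Janson(2022)]{BJ22} Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50:2514--2544.
\bibitem[Bhaduri et al.(2025)]{B25} Bhaduri, R., Bhattacharyya, A., Barber, R. F., and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.
\bibitem[Bickel et al.(1993)]{BKRW} Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Bierstone and Milman(1988)]{BM88} Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42.
\bibitem[Cook and Tsai(1985)]{CT85} Cook, R. D. and Tsai, C.-L. (1985). Residuals in nonlinear regression. \emph{Biometrika}, 72:23--29.
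\bibitem[Covington and Miller(2025)]{CM25} Covington, C. T. and Miller, J. W. (2025). Bayesian model criticism using uniform parametrization checks. arXiv:2503.18261.
\bibitem[Durbin(1961)]{D61} Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika}, 48:41--55.
\bibitem[Durbin(1973)]{D73} Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.}, 1:279--290.
\bibitem[Fraser(1968)]{F68} Fraser, D. A. S. (1968). \emph{The Structure of Inference}. Wiley.
\bibitem[Gouri\'eroux et al.(1993)]{G93} Gouri\'eroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics}, 8:S85--S118.
\bibitem[Johnson(2004)]{J04} Johnson, V. E. (2004). A Bayesian $\chi^2$ test for goodness-of-fit. \emph{Ann. Statist.}, 32:2361--2384.
\bibitem[Johnson(2007)]{J07} Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Anal.}, 2:719--733.
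\bibitem[Khmaladze(1981)]{K81} Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory Probab. Appl.}, 26:240--257.
\bibitem[Lindley(1958)]{L58} Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. B}, 20:102--107.
\bibitem[Lindqvist et al.(2003)]{L03} Lindqvist, B. H., Taraldsen, G., Lilleg{\aa}rd, M., and Engen, S. (2003). A counterexample to a claim about stochastic simulations. \emph{Biometrika}, 90:489--490.
\bibitem[Stephens(1978)]{S78} Stephens, M. A. (1978). On the half-sample method for goodness-of-fit. \emph{J. Roy. Statist. Soc. B}, 40:64--70.
\bibitem[van der Vaart(1998)]{V98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhang et al.(2025)]{Z25} Zhang, Z., Hu, X., Lu, C., and Liu, T. (2025). Indirect statistical inference with guaranteed necessity and sufficiency. arXiv:2509.20249.
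\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Exact Sets and Their Voronoi Cells}\label{app:cells}
Let $T\subset\R^d$ be nonempty and closed, and let $K$ be a Markov kernel from $\R^d$ to $T$. Under $\PP_t$ let
\[
Y\sim\cN(t,\sigma^2\Id),\qquad S\mid Y\sim K(Y,\cdot),\qquad \eps=Y-t,\qquad R=Y-S.
\]
Call $T$ \emph{$\sigma$-exact} if $K$ can be chosen so that $R\sim\cN(0,\sigma^2\Id)$ under every $t\in T$.

In the normal model, the deviations $Y_{ij}-\bar Y_i$ are independent of $\bar Y$ and have a law free of $\theta$. The residual array is a one-to-one function of these deviations and $\bar Y-\widehat\theta$. Take $\sigma=n^{-1/2}$. Every estimator then gives a kernel for which the total variation distance of $R$ from $\cN(0,\sigma^2\Id)$ is at most the defect. Conversely, every kernel gives an estimator whose defect equals that distance. In particular, an exact estimator exists if and only if $\Theta$ is $n^{-1/2}$-exact.

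The components of $Y$ orthogonal to the affine hull of $T$ can be absorbed into the kernel. When studying an exact set we may therefore assume that its affine hull is $\R^d$, with $d\ge1$. The Voronoi cell of $t\in T$, moved to the origin, is
\[
W_t=\{w:\ip{w}{v}\le|v|^2/2\text{ for all }v\in T-t\}=\{w:\dist(t+w,T)=|w|\}.
\]
It is closed and convex, and $W_t\cap(T-t)=\{0\}$.

\begin{lemma}\label{lem:cover}
Let $T$ be closed with affine hull $\R^d$.
\begin{enumerate}
\item[(a)] If $T$ is $\sigma$-exact, then $\sup_x\dist(x,T)<\infty$, and for $t,t+v\in T$,
\begin{equation}\label{eq:key}
\EE_t\big[\exp\{(\ip{v}{\eps}-|v|^2/2)/\sigma^2\}\,\big|\,R\big]=1\quad\text{a.s.}
\end{equation}
\item[(b)] If $T$ is $\sigma$-exact along a sequence $\sigma\downarrow0$, then $T$ is the zero set of a real analytic function on $\R^d$, every $W_t$ is compact, and every translate of every $W_t$ meets $T$.
\end{enumerate}
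\end{lemma}

\begin{proof}
Fix a kernel for each noise level under consideration. Let $T^*\supset T$ consist of all $t\in\R^d$ under which $R\sim\cN(0,\sigma^2\Id)$ at each of these levels. For bounded $\varphi$, the map $t\mapsto\EE_t\varphi(R)$ is the Gaussian convolution of a bounded function, so it extends to an entire function. Countably many $\varphi$ determine a law. Hence $T^*$ is the common real zero set of countably many entire functions that are real on $\R^d$. A sum of their squares with sufficiently small positive weights is entire and has real zero set $T^*$.

The exponential in \eqref{eq:key} is the density of $\PP_{t+v}$ with respect to $\PP_t$. If $t,t+v\in T^*$, then $R$ has the same law under both measures, and \eqref{eq:key} follows.

Let $W$ be the cell of a point $t$ in $T^*$. If $W$ were unbounded, it would contain a ray from $0$ in some direction $e\ne0$. Then $\ip{e}{v}\le0$ on $T^*-t$. Since $\EE_tS=t$, we would have $\ip{e}{S-t}=0$ almost surely under $\PP_t$, and so under every $\PP_{t'}$. Taking expectations would put $T$ in a hyperplane. Thus $W$ is compact.

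Fix $\eta>0$. By compactness there are a finite set $V\subset T^*-t$ and $\gamma>0$ such that
\[
\psi(w):=\max_{v\in V}\{\ip{v}{w}-|v|^2/2\}\ge\gamma\qquad\text{when }\dist(w,W)=\eta.
\]
The function $\psi$ is convex and nonpositive on $W$. So $\psi(w)\ge\lambda\gamma$ when $\dist(w,W)\ge\lambda\eta$ and $\lambda\ge1$. Markov's inequality and \eqref{eq:key} give
\[
\PP_t\{\dist(\eps,W)\ge\lambda\eta\mid R\}\le|V|e^{-\lambda\gamma/\sigma^2}\quad\text{a.s.}
\]
Suppose the right side is below one, and let $x\in\R^d$. Since $R$ has full support, there is positive probability that both $|R-x|<\eta$ and $\dist(\eps,W)<\lambda\eta$. As $S=t+\eps-R$ lies in $T$, we obtain
\begin{equation}\label{eq:near}
\dist(T,\,t-x+W)\le(\lambda+1)\eta\qquad\text{for every }x\in\R^d.
\end{equation}
For (a), choose $\lambda$ large. For (b), take $\lambda=1$ and $\sigma$ small, and then let $\eta\downarrow0$. This shows that every translate of $W$ meets $T$. In particular $t+W$ does. Its only point in $T^*$ is $t$, so $t\in T$. Hence $T^*=T$, which proves (b).
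\end{proof}

\subsection{Proofs of Propositions \ref{prop:unique} and \ref{prop:single}}
\begin{proof}[Proof of Proposition \ref{prop:unique}]
Each replicate of the residual array is the least squares residual plus $\check\theta-\widehat\theta$, and the two resulting arrays are orthogonal. The stated conditional law therefore gives an exact estimator. Conversely, suppose $\widehat\theta$ is exact. Then $\check\theta-\widehat\theta$ is $\cN(0,\Pi/n)$ and independent of the least squares residuals. The statistic $\check\theta$ remains complete and sufficient when the simulated variables are added to the data. By Basu's theorem it is independent of the whole residual array. So $\check\theta-\widehat\theta$ is independent of the pair formed by $\check\theta$ and the least squares residuals, and this pair determines the data.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
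Identify the affine hull of $\Theta$ with $\R^d$. The first claim is Lemma \ref{lem:cover}(a). A closed convex set or closed cone within bounded distance of every point is all of $\R^d$.

A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial $q$. If the leading form of $q$ is nonzero at $e$, then $q(\lambda e+w)\ne0$ for bounded $w$ and large $\lambda$. This contradicts the first claim, so a semialgebraic $\Theta$ has an interior point $t$. Now \eqref{eq:key} holds for all small $v$. By uniqueness of Laplace transforms, $\eps$ is independent of $R$. Thus $S=t+\eps-R$ has full support, and $\Theta=\R^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
In the next two lemmas, $T$ is closed, has affine hull $\R^d$, and is $\sigma$-exact along a sequence $\sigma\downarrow0$. An affine subspace is called a flat.

\begin{lemma}\label{lem:flat}
The set $T$ is a countable union of flats, and each bounded part of $T$ is covered by finitely many of them.
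\end{lemma}

\begin{proof}
We use {\L}ojasiewicz's stratification theorem \citep[Section 2]{BM88}. A real analytic set is a locally finite disjoint union of connected analytic submanifolds, called strata, and a stratum that meets the closure of another lies in that closure and has smaller dimension. By Lemma \ref{lem:cover}(b), $T$ is therefore the union of the closures of those strata that are open in $T$.

We show that each such stratum has zero second fundamental form. It is then an open subset of a flat, and by analyticity the whole flat lies in $T$. The lemma follows by local finiteness. Strata of dimension $0$ or $d$ need no argument.

Fix $t$ in a stratum that is open in $T$. Write $x'$ and $x''$ for the components of a vector tangent and normal to it at $t$. Every $v\in T-t$ satisfies
\begin{equation}\label{eq:graph}
v''=\tfrac12B(v',v')+C(v')+O(|v|^4),
\end{equation}
where $B$ is the second fundamental form and $C$ is a homogeneous cubic. Near $0$ this is Taylor's formula, and away from $0$ it is trivial. Let $B_{kl}$ be the entries of $B$ in an orthonormal tangent basis, and put $\|B\|^2=\sum_{k,l}|B_{kl}|^2$.

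Work under $\PP_t$, and set $h=S-t=\eps-R\in T-t$. Both $\eps/\sigma$ and $R/\sigma$ are standard normal. Along a subsequence they converge jointly in law, with all moments, to a pair $(Z,\widetilde Z)$. By \eqref{eq:graph}, $Z''=\widetilde Z''$. For a tangent vector $x$, apply \eqref{eq:key} with $v=\sigma x+O(\sigma^2)$ and pass to the limit. For bounded continuous $\varphi$ this gives
\[
\EE\big[e^{\ip{x}{Z'}-|x|^2/2}\varphi(\widetilde Z)\big]=\EE\varphi(\widetilde Z).
\]
So $Z'$ is independent of $\widetilde Z$. Hence $h'/\sigma$ tends to $\sqrt2\,G$, where $G$ is standard normal and independent of $\widetilde Z''$. It follows that
\begin{equation}\label{eq:m1}
\EE\ip{R''}{C(h')}=o(\sigma^4),\qquad
\sigma^{-4}\EE|h''|^2\to\EE|B(G,G)|^2=2\|B\|^2+\Big|\sum_kB_{kk}\Big|^2.
\end{equation}

Next multiply \eqref{eq:key} by a polynomial $\varphi(R)$, take expectations, and differentiate along the stratum in $v'$ at $0$. The first two derivatives give
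\[
\EE[\varphi(R)\,\eps'_k]=0,\qquad
\EE[\varphi(R)\,\eps'_k\eps'_l]=\sigma^2\EE\big[\varphi(R)(\delta_{kl}-\ip{B_{kl}}{\eps''})\big].
\]
Expand $h'_kh'_l=(\eps'_k-R'_k)(\eps'_l-R'_l)$. Since $R''$ is centered and independent of $R'$, these identities yield
\begin{equation}\label{eq:m2}
\EE\ip{R''}{B(h',h')}=-\sigma^2\sum_{k,l}\EE\big[\ip{B_{kl}}{R''}\ip{B_{kl}}{\eps''}\big]=-\sigma^4\|B\|^2+o(\sigma^4).
\end{equation}
Finally, $\eps''=R''+h''$ has the same law as $R''$. By \eqref{eq:graph}--\eqref{eq:m2},
\[
0=2\EE\ip{R''}{h''}+\EE|h''|^2=\sigma^4\Big(\|B\|^2+\Big|\sum_kB_{kk}\Big|^2+o(1)\Big).
\]
Therefore $B=0$.
\end{proof}

\begin{lemma}\label{lem:group}
The set $T$ is a translate of a closed subgroup of $\R^d$.
\end{lemma}

\begin{proof}
By the \emph{covering property} we mean the last assertion of Lemma \ref{lem:cover}(b).

\emph{Step 1: the cells are symmetric.} Let $w\in W_t$ and $0\le\lambda<1$. The translate $t+\lambda w+W_t$ meets $T$, so some $v\in T-t$ equals $\lambda w+\tilde w$ with $\tilde w\in W_t$. Then
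\[
|v|^2=\lambda\ip{w}{v}+\ip{\tilde w}{v}\le(1+\lambda)|v|^2/2,
\]
so $v=0$ and $-\lambda w\in W_t$. Letting $\lambda\uparrow1$ gives $W_t=-W_t$.

\emph{Step 2: the flats are parallel.} Let $k$ be the largest dimension of the flats in Lemma \ref{lem:flat}, and let $L$ be the direction of one of that dimension. We may assume $k<d$. Put $T_1=\{t:t+L\subset T\}$. If a flat $t+L\subset T$ meets an open ball, it must be one of the finitely many flats that cover $T$ in that ball. Thus $T_1=L+\Gamma$ for a locally finite set $\Gamma\subset L^\perp$. We show that $T=T_1$.

For $t\in T_1$ we have $W_t\subset L^\perp$. The covering property gives $T+W_t=\R^d$, so $W_t$ has dimension $d-k$. By symmetry it contains a neighborhood of $0$ in $L^\perp$. In particular, the nonzero vectors of $(T-t)\cap L^\perp$ are bounded away from $0$.

Let $P$ be one of our flats whose direction is not $L$. By maximality of $k$, its direction does not contain $L$. So the minimizers of $\dist(\cdot,P)$ on any translate of $L$ form a proper affine subspace of that translate. Call $t\in T_1$ \emph{generic} if it is not such a minimizer on $t+L$ for any such $P$. There are countably many $P$, so generic points are dense in each flat of $T_1$.

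Let $t$ be generic, and let $w$ be a boundary point of $W_t$ in $L^\perp$. For $\lambda>1$, the covering property gives a vector of $T-t$ in $\lambda w+W_t$. It is nonzero because $-\lambda w\notin W_t$. Letting $\lambda\downarrow1$, we find a nonzero $v=w+\tilde w\in T-t$ with $\tilde w\in W_t$. The numbers $\ip{w}{v}$ and $\ip{\tilde w}{v}$ are at most $|v|^2/2$ and sum to $|v|^2$. Hence
\begin{equation}\label{eq:bisect}
\ip{w}{v}=|v|^2/2.
\end{equation}
Also $v/2\in W_t$, so $t$ and $t+v$ are both nearest points of $T$ to $t+v/2$. Therefore $v$ is orthogonal to any of our flats $P$ through $t+v$. Since $v$ is also orthogonal to $L$, the point $t$ minimizes $\dist(\cdot,P)$ on $t+L$. By genericity $P$ has direction $L$, so $t+v\in T_1$.

Let $W_t^1$ be the cell of $t$ in $T_1$, so that $W_t\subset W_t^1\subset L^\perp$. By \eqref{eq:bisect}, $\lambda w\notin W_t^1$ for $\lambda>1$. As $w$ was any boundary point, $W_t=W_t^1$. Now $W_t^1$ is constant along $t+L$, and the relation $\dist(t+w,T)=|w|$ is closed in $t$. So $W_t=W_t^1$ for all $t\in T_1$. Finally, let $x\in T$ and let $t$ be a nearest point to $x$ in $T_1$. Then $x-t\in W_t^1=W_t$, which forces $x=t$. Thus $T=L+\Gamma$.

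\emph{Step 3: the cells are equal.} From now on work in $L^\perp$. The cells of $\Gamma$ are symmetric polytopes with $0$ in their interiors, and all their translates meet $\Gamma$. Suppose $W_a\ne W_b$ for some $a,b\in\Gamma$. Then
\[
D=(\inter W_a\setminus W_b)\cup(\inter W_b\setminus W_a)
\]
is a nonempty finite union of open convex polytopes. Let $r=\sup_{x\in D}|x|$. Let $V$ be the finite set of nonzero vectors of $(\Gamma-a)\cup(\Gamma-b)$ that lie in $W_a+W_b$.

Choose $x_0$ of norm $r$ in the closure of one of these open polytopes, and a vector $e$ pointing from $x_0$ into it. There is an open set of such vectors. We may thus take $e$ orthogonal to no member of $V$ and parallel to no facet of $W_a$ or $W_b$. Call $x$ \emph{good} if $|x|=r$ and $x_\eta:=x+\eta e\in D$ for all small $\eta>0$. The point $x_0$ is good.

Let $x$ be good. The two parts of $D$ are open and disjoint, so we may assume $x_\eta\in\inter W_a\setminus W_b$ for all small $\eta>0$. The set $a+x_\eta-W_b$ is a translate of $W_b$, and hence contains a point $a+v\in\Gamma$. Then $x_\eta-v\in W_b$ and $v\in V$. One $v$ works along a sequence $\eta\downarrow0$, and by closedness and convexity it works for all small $\eta\ge0$. Since $e$ is parallel to no facet, $x_\eta-v\in\inter W_b$ for small $\eta>0$.

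Because $x_\eta\in\inter W_a$, we have $\ip{x_\eta}{v}<|v|^2/2$. This gives
\[
\ip{v-x_\eta}{v}>|v|^2/2\qquad\text{and}\qquad|x_\eta-v|>|x_\eta|.
\]
By the first inequality and symmetry, $x_\eta-v\notin W_a$, so $x_\eta-v\in D$. The second then gives $r\ge|x-v|\ge|x|=r$. Thus $x-v$ is good, $\ip{x}{v}=|v|^2/2$, and $\ip{e}{v}<0$. Consequently
\[
\ip{x-v}{e}\ge\ip{x}{e}+\min_{u\in V}|\ip{u}{e}|.
\]
Repeating this move makes $\ip{x}{e}$ unbounded on a sphere, which is impossible. So all cells equal one polytope $W$.

\emph{Step 4: the group.} Each facet of $W$ lies in the hyperplane $\ip{w}{v}=|v|^2/2$ for a unique $v\ne0$. This $v$ belongs to $\Gamma-a$ for every $a\in\Gamma$. These vectors form a symmetric set, so the group $\Lambda$ they generate satisfies $a+\Lambda\subset\Gamma$. Given $b\in\Gamma$, choose $a'\in a+\Lambda$ nearest to $b$. Then $b-a'$ satisfies every facet inequality and lies in $W=W_{a'}$. Hence $b=a'$, and $T=a+\Lambda+L$.
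\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Clearly (ii) implies (i). By the reductions in Section \ref{app:cells} and Lemma \ref{lem:group}, (i) implies (iii).

Assume (iii), and translate $\Theta$ so that it is a subgroup. Let $\phi$ be the $\cN(0,\Id/n)$ density and $m(y)=\int\phi(y-s)\pi(ds)$. Haar measure $\pi$ is symmetric, and $m$ is finite, positive and $\Theta$-periodic. For the estimator \eqref{eq:haar}, the density of $R$ at $r$ under $t\in\Theta$ is
\[
\int\phi(r+s-t)\frac{\phi(r)}{m(r+s)}\,\pi(ds)=\frac{\phi(r)}{m(r)}\,m(r-t)=\phi(r).
\]
This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
For nonempty sets, $T_n\to T$ means that $T$ is closed and $\dist(\cdot,T_n)\to\dist(\cdot,T)$ locally uniformly. Any sequence of sets containing $0$ has a convergent subsequence.

We first record what Condition \ref{cond:reg}(a) provides. Let $s_{\theta,i}(u)$ be the score of $p_i$ at the point $F_i^{-1}(u,\theta)$, and put $g_{\theta,i}(p)=\int_0^ps_{\theta,i}(u)\,du$. Then $I_\theta=\sum_i\int_0^1s_{\theta,i}s_{\theta,i}^{\top}$, so the vectors $g_{\theta,i}(p)$ span $\R^d$. The densities are continuously differentiable in $L^1$. Hence, as $t,t'\to\theta$,
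\begin{equation}\label{eq:F}
F_i(y,t)-F_i(y,t')=(t-t')^{\top}g_{\theta,i}(F_i(y,\theta))+o(|t-t'|)\quad\text{uniformly in }y,
\end{equation}
and $g_{t,i}\to g_{\theta,i}$ uniformly. The $L^2$ norms of the scores are continuous as well. So $s_{t,i}\to s_{\theta,i}$ weakly and with converging norms, and therefore in $L^2(0,1)$.

For a uniform array $U$, put $Y^t_{ij}=F_i^{-1}(U_{ij},t)$ and
\[
Z_n(t)=n^{-1/2}\sum_{i,j}s_{t,i}(U_{ij}),\qquad
L_n(t,x)=\prod_{i,j}\frac{p_i(Y^t_{ij},t+x/\sqrt n)}{p_i(Y^t_{ij},t)}.
\]
Regular families are uniformly locally asymptotically normal \citep[Proposition 2.1.2]{BKRW}. That is,
\begin{equation}\label{eq:lan}
\log L_n(t,x)=x^{\top}Z_n(t)-x^{\top}I_tx/2+o_P(1)
\end{equation}
uniformly for $t$ in compact sets and bounded $x$. By continuity of the scores, $Z_n(t_n)-Z_n(\theta)\to0$ in probability when $t_n\to\theta$.

The next lemma allows the model to vary with $n$, and $n$ may run along a subsequence.

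\begin{lemma}\label{lem:transfer}
Assume Condition \ref{cond:reg}. Let $\theta_n\in\Theta_n\subset\Omega$, with $\theta_n\to\theta\in\Omega$ and $\sqrt n(\Theta_n-\theta_n)\to T$. Suppose there are estimators $\widehat\theta_n\in\Theta_n$ for which $Q_n$ has the null limit under every sequence $t_n\in\Theta_n$ with $\sqrt n(t_n-\theta_n)$ bounded. Then $I_\theta^{1/2}T$ is $1$-exact.
\end{lemma}

\begin{proof}
Put $\widehat\BB_{n,i}(p)=\sqrt n(p-\widehat U_{i,(\lceil np\rceil)})$, and define $\BB_n$ in the same way from $U_{ij}=F_i(Y_{ij},\theta_n)$. Let $e_p=-\log(1-p)$. Up to $o_P(1)$, $Q_{n,i}(p)$ is the difference of the independent terms
\[
\sqrt n\log(\widehat E_{i,(\lceil np\rceil)}/e_p)\quad\text{and}\quad\sqrt n\log(X_{i,(\lceil np\rceil)}/e_p).
\]
The second has a Gaussian limit, whose characteristic function has no zeros. Dividing characteristic functions and using the delta method shows that $\widehat\BB_n$ converges to $N$ independent Brownian bridges in finite-dimensional laws. This holds under each sequence $t_n$ in the statement.

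Work under $\theta_n$. At the point $Y_{i,(\lceil np\rceil)}$, both $F_i(\cdot,\widehat\theta_n)$ and $F_i(\cdot,\theta)$ tend to $p$ in probability. By monotonicity their uniform distance tends to zero. So $\widehat\theta_n\to\theta$ in probability, by Condition \ref{cond:reg}(b). With $h_n=\sqrt n(\widehat\theta_n-\theta_n)$, \eqref{eq:F} gives
\[
\widehat\BB_{n,i}(p)=\BB_{n,i}(p)-h_n^{\top}g_{\theta,i}(p)+o_P(|h_n|).
\]
Finitely many of the $g_{\theta,i}(p)$ span $\R^d$, so $h_n$ is tight.

The usual expansion of sample quantiles \citep[Corollary 21.5]{V98} gives
\[
\BB_{n,i}(p)=n^{-1/2}\sum_j(1\{U_{ij}\le p\}-p)+o_P(1).
\]
Along a subsequence, and with $p$ rational, $(h_n,Z_n(\theta),\BB_n,\widehat\BB_n)$ thus converges in law to $(h,Z,\BB,\widehat\BB)$. Here $h\in T$, the $\BB_i$ are independent bridges, and
\[
Z=\sum_i\int s_{\theta,i}\,d\BB_i,\qquad\widehat\BB_i=\BB_i-h^{\top}g_{\theta,i}.
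\]

For $x\in T$, choose $t_n\in\Theta_n$ with $\sqrt n(t_n-\theta_n)\to x$. By \eqref{eq:lan} and Le Cam's third lemma \citep[Theorem 6.6]{V98}, the limit law under $t_n$ has density $\exp(x^{\top}Z-x^{\top}I_\theta x/2)$ with respect to the limit law under $\theta_n$. Under the new law $Z\sim\cN(I_\theta x,I_\theta)$, and the conditional law of $h$ given $Z$ does not depend on $x$. By the first paragraph, the $\widehat\BB_i$ are still independent bridges. Therefore
\[
Z-I_\theta h=\sum_i\int s_{\theta,i}\,d\widehat\BB_i\sim\cN(0,I_\theta).
\]
The conditional law of $S=I_\theta^{1/2}h$ given $Y=I_\theta^{-1/2}Z$ is the required kernel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
It is immediate that (i) implies (ii).

\emph{(ii) implies (iii).} Suppose Condition \ref{cond:local} fails along sequences tending to $\theta\in\Theta$, and put $r_k=|a_k-b_k|+|c_k-b_k|$. Pass to a subsequence along which $r_k>0$, the ratio $\dist(a_k-b_k+c_k,\Theta)/r_k$ stays away from zero, and
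\[
(\Theta-b_k)/r_k\to T,\qquad(a_k-b_k)/r_k\to a,\qquad(c_k-b_k)/r_k\to c.
\]
Then $0,a,c\in T$ and $a+c\notin T$. Fix $\sigma>0$ and take $n_k=\lceil(\sigma r_k)^{-2}\rceil$, so that $\sqrt{n_k}(\Theta-b_k)\to T/\sigma$. By Lemma \ref{lem:transfer} and rescaling, $I_\theta^{1/2}T$ is $\sigma$-exact. This holds for every $\sigma$. By Lemma \ref{lem:group}, applied in the affine hull, $T$ is a group. This is a contradiction.

\emph{(iii) implies (i).} Choose compact sets $C_M$ whose interiors increase to $\Omega$, and let
\[
\rho_n(M)=\sup_{t\in C_M,\,|x|\le2M}\EE\Big[\big|L_n(t,x)-e^{x^{\top}Z_n(t)-x^{\top}I_tx/2}\big|\,1\{|Z_n(t)|\le M\}\Big].
\]
Along convergent sequences $(t_n,x_n)$, the likelihood ratios have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable, and \eqref{eq:lan} gives $\rho_n(M)\to0$ for each $M$. In \eqref{eq:draw}, let $M_n\to\infty$ so slowly that $M_n=o(\sqrt n)$ and $M_n^d\rho_n(M_n)\to0$.

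Condition \ref{cond:reg}(b) shows that $\bar\theta_n$ is consistent under any $t_n\to\theta$ in $\Theta$. By \eqref{eq:F} and the spanning property, the largest Kolmogorov distance between two parameters near $\theta$ is at least a constant times their Euclidean distance. So $\sqrt n(\bar\theta_n-t_n)$ is tight under $t_n$.

By compactness, it suffices to prove $\Delta_n(\widehat\theta_n,\theta_n)\to0$ along subsequences with $\theta_n\to\theta\in\Theta$ and $T_n:=\sqrt n(\Theta-\theta_n)\to T$. Condition \ref{cond:local} makes $T$ a closed subgroup.

Let $\tilde\pi_n$ be $n^{d/2}$ times the image of $\pi_n$ under $t\mapsto\sqrt n(t-\theta_n)$. It gives any unit ball at most the volume of a ball of radius two. By Rademacher's theorem, almost every $x$ has a unique nearest point in $T$ and satisfies $\dist(x,T)\ne1$. By dominated convergence, $\tilde\pi_n$ converges vaguely to the nearest-point image $\pi$ of Lebesgue measure on $\{\dist(\cdot,T)<1\}$. This measure is nonzero, symmetric and invariant under $T$. Define
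\[
m(z)=\int e^{x^{\top}z-x^{\top}I_\theta x/2}\,\pi(dx),\qquad q(h,z)=\frac{e^{-h^{\top}z-h^{\top}I_\theta h/2}}{m(z)}.
\]
Symmetry gives $\int q(h,z)\,\pi(dh)=1$ for every $z$.

We now bound the law of $\widehat U$ from below. For each possible draw $t=\theta_n+h/\sqrt n$, change measure from $\theta_n$ to $t$ and represent the data as $Y^t$. The residual array at $t$ is then $U$. It follows that $\PP_{\theta_n}(\widehat U\in A)\ge\EE[1_A(U)D_n]$, where
\[
D_n=\int d_n(h)\,\tilde\pi_n(dh),\qquad
d_n(h)=\frac{1\{h\in J\}\,L_n(t,-h)}{\int_JL_n(t,x-h)\,\tilde\pi_n(dx)}.
\]
Here $J$ is the closed ball of radius $M_n$ about $\sqrt n(\bar\theta_n(Y^t)-\theta_n)$, and $d_n(h)=0$ if the denominator is zero or infinite. Hence $\Delta_n(\widehat\theta_n,\theta_n)\le\EE(1-D_n)_+$.

Let $h=h_n\in T_n$ converge, necessarily to a point of $T$. With probability tending to one, $J$ lies between the balls of radii $M_n/2$ and $2M_n$ about $h$. By Fubini's theorem and $M_n^d\rho_n(M_n)\to0$, replacing $L_n$ in the denominator by its exponential approximation makes an error of $o_P(1)$. Vague convergence, the bound on unit balls, and invariance of $\pi$ then show that the denominator is $m(Z_n(\theta))+o_P(1)$. Applying \eqref{eq:lan} to the numerator, we conclude that
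\[
d_n(h)-q(h,Z_n(\theta))\to0
\]
in probability, uniformly for bounded $h\in T_n$.

Let $0\le\chi\le1$ be continuous with compact support on $\R^d\times\R^d$, and let $Z\sim\cN(0,I_\theta)$. Evaluating $\chi$ and $q$ at $(h,Z_n(\theta))$, we have
\[
\EE(1-D_n)_+\le\EE\Big(1-\int\chi q\,d\tilde\pi_n\Big)_++\int\EE\big[\chi\,(q-d_n)_+\big]\,d\tilde\pi_n.
\]
The last term tends to zero. The first term on the right tends to $1-\EE\int\chi(h,Z)q(h,Z)\,\pi(dh)$, which tends to zero as $\chi\uparrow1$. This proves (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:cone}}
By Section \ref{app:cells}, the minimax defect is that of one observation with noise level $n^{-1/2}$. For a cone, rescaling shows that it does not depend on $n$. It is zero for a subspace, by Proposition \ref{prop:unique}.

Conversely, if it is zero, Theorem \ref{thm:limit}(i) holds with $\Omega=\R^N$. For $a,b,c\in\Theta$, apply Condition \ref{cond:local} to $a/k,b/k,c/k$. This gives $\dist(a-b+c,\Theta)=0$. So $\Theta$ is both a subgroup and a cone, and hence a linear subspace. \qed

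\subsection{Proof of Theorem \ref{thm:scale}}
Translate the data so that $0\in\cM$.

(i) For an array $y$, let $a(y)$ be its least squares residual array under $\cM$, divided by its length. For $n\ge2$ this is defined almost surely, and $a(Y)=a(\eps)$. Draw $\eps^*$ from the conditional law of an error array given that its value of $a$ equals $a(Y)$. Then $\eps^*$ has the law of $\eps$. Since $a(\eps^*)=a(Y)$, there are unique $\widehat\mu\in\cM$ and $\widehat\tau>0$ with $Y_{ij}=\widehat\mu_i+\widehat\tau\eps^*_{ij}$. This estimator is exact.

(ii) Under the assumption on $p$, the location and scale family with $\Omega=\R^N\times(0,\infty)$ is continuously differentiable in quadratic mean \citep[Section 2.1]{BKRW}. Its information is nonsingular, because $\{(\alpha+\beta y)p(y)\}'=0$ is impossible for a density unless $\alpha=\beta=0$. Condition \ref{cond:reg}(b) follows from convergence of types.

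Suppose $\Delta_n^*\to0$ along a subsequence, and fix $\sigma>0$. Dividing the data and the estimates by $\sigma\sqrt n$ leaves the residuals unchanged. We thus obtain estimators whose worst-case defect tends to zero for the models
\[
\Theta_n=\frac{\cM}{\sigma\sqrt n}\times(0,\infty).
\]
At $\theta=(0,1)$ we have $\sqrt n(\Theta_n-\theta)\to(\cM\times\R)/\sigma$. By Lemma \ref{lem:transfer}, $I_\theta^{1/2}(\cM\times\R)$ is $\sigma$-exact. Since $\sigma$ was arbitrary, Lemma \ref{lem:group} shows that $\cM$ is a closed subgroup of $\R^N$. Being connected, it is a linear subspace. \qed

\end{document}
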